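# Properly Learning a Stable Linear Dynamical System Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of fitting a stable linear model to independent trajectories of a stable, fully observed system $x_{t+1}=Ax_t+w_t$ with standard Gaussian noise. From $N\gtrsim d$ trajectories in dimension $d$, least squares learns the law of a trajectory to KL divergence $O(d^2/N)$, whatever the mixing time, but its output may be unstable. Least squares restricted to stable matrices has the same rate, but it is a non-convex program. We prove that stability, a mixing-free guarantee and polynomial running time cannot be had together unless $\mathrm{NP}=\mathrm{RP}$. For every $\gamma>0$, no polynomial-time algorithm can guarantee a stable model within KL divergence $d^{1-\gamma}$, or within total variation distance $0.99$. This holds for any polynomial number of trajectories of any polynomial length $T\ge d^3$. It already holds for systems with spectral gap at least $d^{-\gamma}/T$, whereas the problem is easy once the gap exceeds a constant times $d\log T/T$.

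## 1 INTRODUCTION

Linear dynamical systems are the basic model for learning from dependent data, and two properties are commonly sought in an estimator of such a system. The first is a guarantee that does not deteriorate when the system mixes slowly. Ordinary least squares has this property (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019; Tu et al., 2024). The second is stability: when the true system is stable, the estimate should be stable too. A long line of methods enforces it (Maciejowski, 1995; Lacy and Bernstein, 2003; Siddiqi et al., 2007; Mamakoukas et al., 2020).

The two properties have proved difficult to combine. Least squares can return an unstable matrix, and the set of stable matrices is not convex. Jongeneel et al. (2023) point out that the finite-sample theory does not ensure stability and that the earlier stable methods lack statistical guarantees. They give an efficient stable estimator with an error bound, but that bound depends on how fast the powers of the true matrix decay. To our knowledge, it has remained open whether an efficient stable estimator can learn without mixing.

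We answer this question in the negative, in the many-trajectory model of Dean et al. (2020) and Tu et al. (2024). The model is well specified, the state is fully observed, the noise is isotropic and $\|A\|\le3$. In this setting $O(d^2)$ trajectories suffice to find an accurate model efficiently, and they suffice to find an accurate stable model inefficiently (§4). We show that finding a stable model of even very poor accuracy is NP-hard under randomized reductions (§6).

The proof builds, from a Boolean formula, an unstable system that can be stabilized by a feedback loop encoding a satisfying assignment (§5). The loop has a delay slightly longer than a trajectory, so the data can be simulated without knowing the assignment. The main difficulty is that the learner need not use this loop, since it may change every entry of the matrix. We show that a stabilizing change of moderate KL cost exists only if the formula is satisfiable.

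The question matters whenever a model trained on episodes of limited length is then run for much longer, as in simulation, filtering or video synthesis. A slightly unstable estimate fits the training episodes well and later diverges. Our result limits every efficient method for repairing such an estimate.

**Contributions.** (i) We prove that, unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner with stable output guarantees KL error $d^{1-\gamma}$ (Theorem 2), although $O(d^2/N)$ is statistically attainable (Theorem 1). (ii) We deduce that weak learning in total variation is hard, and that stability-constrained maximum likelihood is hard to approximate even on data drawn from a stable system (Corollary 1). (iii) We locate the boundary between the easy and hard regimes at spectral gap $1/T$, up to a factor $d^{1+\gamma}\log T$ (Proposition 1 and Theorem 2).

## 2 RELATED WORK

Stable estimators have been obtained from subspace methods (Maciejowski, 1995), convex restrictions (Lacy and Bernstein, 2003), constraint generation (Siddiqi et al., 2007) and local optimization (Umenberger et al., 2018; Mamakoukas et al., 2020). Local methods are also used for the nearest stable matrix problem (Noferini and Poloni, 2021). The closest positive result is that of Jongeneel et al. (2023), discussed above. It bounds the operator-norm error from one stationary trajectory and is consistent with ours. Tsiamis and Pappas (2021) show that parameter recovery can require exponentially many samples when the noise is degenerate. That obstacle is statistical, whereas ours is computational.

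The closest hardness results concern controller design. Stabilization with bounded gains and simultaneous stabilization by output feedback have long been known to be NP-hard (Toker and Özbay, 1995; Blondel and Tsitsiklis, 1997). Unconstrained static output feedback was recently shown to be NP-hard (Löfberg, 2026; Ahmadi et al., 2026; Barkai and Shames, 2026) and $\exists\mathbb R$-complete (Liu, 2026). We therefore claim no novelty for the fact that a feedback gain can encode a formula. These results do not by themselves give hardness of learning. In a design problem the instance prescribes where feedback may act. A learner is restricted only by the data, and the reduction must generate those data without knowing a stable system that explains them.

The outline of our reduction, a hard consistency problem followed by verification of the learner's output, goes back to Pitt and Valiant (1988). Tanaka and Katayama (2005) and Jongeneel et al. (2023) treat a correction of the system matrix as a feedback gain. For Markov decision processes, Ariu et al. (2025) fix a KL budget, treat the alternative kernel as a policy and divide the budget into local budgets. Our analysis of the learner has the same form, with the budget divided among frequencies.

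## 3 PRELIMINARIES

### 3.1 Linear Dynamical Systems

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius. For $A\in\mathbb R^{d\times d}$ and $T\ge2$, let $\mathbb P_A$ be the law of $(x_1,\dots,x_T)$, where

$$x_0=0,\qquad x_{t+1}=Ax_t+w_t,\qquad w_t\sim\mathcal N(0,I_d)\text{ independent}.$$

Let $\Gamma_A=\sum_{t<T}\mathbb E_A[x_tx_t^\top]$. By the chain rule, the KL divergence of $\mathbb P_A$ from $\mathbb P_B$ is

$$\mathrm{KL}(A,B)=\tfrac12\big\|(B-A)\Gamma_A^{1/2}\big\|_F^2=\tfrac12\sum_{t=0}^{T-2}(T-1-t)\big\|(B-A)A^t\big\|_F^2.\tag{1}$$

This is half the excess squared error of the one-step predictor $x\mapsto Bx$, summed over a fresh trajectory. Up to normalization, it is the risk used by Tu et al. (2024).

### 3.2 Stable Learning

A learner observes $N$ independent trajectories drawn from $\mathbb P_A$. Up to an additive constant, their average negative log-likelihood under $B$ is

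$$\mathcal L(B)=\frac1{2N}\sum_{i=1}^N\sum_{t<T}\big\|x^{(i)}_{t+1}-Bx^{(i)}_t\big\|^2.$$

**Definition 1.** Let $T=T(d)$ be a polynomial. An *efficient learner* is a randomized algorithm that receives $\mathrm{poly}(d)$ trajectories, rounded to $\mathrm{poly}(d)$ binary places, and returns a rational $d\times d$ matrix $\tilde A$ in time $\mathrm{poly}(d)$. Its output is *stable* if $\rho(\tilde A)\le1$.

Allowing $\rho(\tilde A)=1$, and placing no bound on $\|\tilde A\|$, only strengthens the lower bound.

## 4 UPPER BOUNDS

We first record that stability has no statistical cost. For ordinary least squares the rate below is due to Tu et al. (2024). The uniform version is a standard argument, given in Appendix A.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $A$, every $T\ge2$ and every $N\ge Cd$, with probability at least $0.9$,*

$$\mathrm{KL}(A,B)\le4\big(\mathcal L(B)-\mathcal L(A)\big)+\frac{160d^2}{N}\qquad\text{for all }B.$$

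*In particular, ordinary least squares has error at most $160d^2/N$. If $\rho(A)\le1$, so does any minimizer of $\mathcal L$ over $\{B:\rho(B)\le1\}$.*

The next result, also proved in Appendix A, shows that stability has no computational cost either if the system mixes within one trajectory.

**Proposition 1.** *There is an absolute constant $C$ such that, if $\|A\|\le3$ and $\rho(A)\le1-Cd\log T/T$, then every $B$ with $\mathrm{KL}(A,B)<1/8$ satisfies $\rho(B)<1$.*

In that regime, ordinary least squares with $O(d^2)$ trajectories is stable with probability at least $0.9$.

## 5 THE HARD SYSTEM

We reduce from monotone not-all-equal 3-SAT, which is NP-complete (Lovász, 1973). A formula is a list of triples of distinct variables. An assignment $v\in\{0,1\}^n$ satisfies it if no triple is constant. By adding unused variables or repeating triples, we may assume that there are $n$ variables and $n$ triples.

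### 5.1 From Clauses to Cubic Polynomials

Define $2n$ affine forms $\ell_k(v)=a^{(k)\top}v-\beta^{(k)}$. The first $n$ are the coordinates $v_k$. The others are $v_{i_1}+v_{i_2}+v_{i_3}-1$, one for each triple. A vector $v$ is a satisfying assignment exactly when every $\ell_k(v)$ lies in $\{0,1\}$.

Let $g_\pm(s)=(s+\frac1{20}\pm \mathrm i)^3$, and let $M^{(k)}$ be the companion matrix of the monic cubic $g_--\beta^{(k)}(g_+-g_-)$. There are only two such matrices. Let $b=(0,0,1)^\top$, and let $c$ be the coefficient vector of the quadratic $g_+-g_-$. Then $(M^{(k)},b)$ is controllable and $c^\top\mathrm{adj}(s-M^{(k)})b=g_+(s)-g_-(s)$. For $(v_0,v)\in\mathbb C^{1+n}$, put

$$R_k(s;v_0,v)=\begin{pmatrix}s-M^{(k)}&-b\,a^{(k)\top}v\\ c^\top&v_0\end{pmatrix}.$$

A Schur complement gives

$$\det R_k(s;v_0,v)=\alpha\,g_+(s)+(v_0-\alpha)\,g_-(s),\qquad \alpha=a^{(k)\top}v-\beta^{(k)}v_0.\tag{2}$$

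If $v_0=1$ and $v$ is satisfying, this determinant is $g_+$ or $g_-$, so its roots have real part $-1/20$. The following robust converse is proved in Appendix B. Let $U=\{s:\operatorname{Re}s>1/10,\ |s|<5\}$.

**Lemma 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that the formula is unsatisfiable and $\|(v_0,v)\|_\infty=1$. Then there is a $k$ such that, for every holomorphic $Y:U\to\mathbb C^{4\times4}$ with $\sup_U\|Y\|\le\varepsilon_0$, the matrix $R_k(s;v_0,v)+Y(s)$ is singular at some $s\in U$.*

### 5.2 The Construction

Fix $\gamma\in(0,1)$, an integer $\nu\ge21/\gamma$ and an integer polynomial $T(d)\ge d^3$. Asymptotic notation refers to $n\to\infty$ with these fixed, and is uniform over formulas. Set

$$W=n^\nu,\quad m=4nW,\quad J=n^3m,\quad K=n^{\nu-17},$$

$$\theta_0=\frac1{nm},\quad\theta=n^{-8},\quad\Lambda=\theta J=4n^{\nu-4},\quad L=n\Lambda.$$

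The dimension is $d=(n+1)L+6m+2J+1=\Theta(n^{\nu+4})$, and $T=T(d)$. The choice of $\nu$ gives $d^{1-\gamma}=o(K)$ and $n=o(d^\gamma)$. Let $P$ be the least multiple of $9$ with $(1-\theta_0)P\ge T$, and put

$$P'=\frac{2P}9,\qquad\eta=\frac1{nP},\qquad\zeta_j=e^{2\pi \mathrm ij/P'},\qquad\sigma_j=\zeta_j^P-\tfrac12=(-1)^j-\tfrac12.$$

The state has three parts.

- The *amplifier* consists of $r_1,\dots,r_L$, each of dimension $1+n$. Its output is $u=(u_0,u')=r_L$.
- The *cells* are $p_j\in\mathbb C^3$ for $1\le|j|\le m$. For $j>0$, cell $j$ has the type $k\in\{1,\dots,2n\}$ with $k\equiv\lceil j/2\rceil\pmod{2n}$, and we set $(M_j,c_j,a_j)=(M^{(k)},c,a^{(k)})$. Cell $-j$ has the complex conjugate data.
- The *delay line* is $\xi\in\mathbb C^{2J+1}$, with matrix $\Omega=\varrho\,\mathrm{diag}(e^{2\pi \mathrm il/P})_{|l|\le J}$ and $\varrho=2^{-1/P}$.

For $1\le q\le W$, *block* $q$ consists of the cells $4n(q-1)<j\le4nq$. Each block contains every type once with $\sigma_j=1/2$ and once with $\sigma_j=-3/2$.

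Let $\bar A$ be the matrix of the following update, in which $y=u_0-\sum_jc_j^\top p_j$:

$$\begin{aligned}r_1^+&=0,\qquad r_{k+1}^+=r_k\quad(k<L),\\ p_j^+&=\zeta_j(I+\eta M_j)p_j+\zeta_j\eta\,\sigma_j\,b\,a_j^\top u',\\ \xi^+&=\Omega\xi+\mathbf 1\,y/P.\end{aligned}\tag{3}$$

Let $D$ be the diagonal matrix equal to $2^{k-1}$ on $r_k$ and to $2^L$ on $(p,\xi)$. The hard system is

$$A_0=D\bar AD^{-1}.$$

The non-real coordinates come in conjugate pairs, so a unitary change of basis within each pair makes $A_0$ real. Spectra, norms and the last expression in (1) are invariant under this change, and we work in the complex coordinates throughout. The diagonal blocks of $A_0$ have norm at most $2$. The couplings between them have norm $O(\eta\sqrt m+\sqrt{mJ}/P)$. Hence $\|A_0\|\le2+o(1)$.

### 5.3 Preliminary Results for the Hard System

Let $s_j=s_j(z)=(z/\zeta_j-1)/\eta$. If $\zeta_j$ is a closest cell frequency to $z$, then $|z-\zeta_l|\ge|\zeta_j-\zeta_l|/2\ge|l-j|/P$ for every cell $l$. Thus $|s_l|\ge n|l-j|$, and

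$$\big\|(s_l-M_l)^{-1}\big\|=O\Big(\frac1{n|l-j|}\Big)\quad(l\ne j),\qquad\sum_{l\ne j}\big\|(s_l-M_l)^{-1}\big\|=O\Big(\frac{\log n}n\Big).\tag{4}$$

Every matrix can be written as $\tilde A=A_0+\Delta D^{-1}$, and is then similar to $\bar A+D^{-1}\Delta$. We regard $\Delta$ as a feedback gain and split its columns into $\Delta_r$, $(\Delta_j)_j$ and $\Delta_\xi$. Define the impulse responses

$$f(t)=\Delta_\xi\Omega^t\mathbf 1/P,\qquad h(t)=\eta\sum_j\zeta_j^{t+1}\sigma_j\,\Delta_j(I+\eta M_j)^tb\,a_j^\top.$$

Let $\chi(t)$ be defined like $h(t)$, with $c_j^\top$ in place of $\Delta_j$.

Let $E$ be the inclusion of the coordinates $r_1$. Then $(\tilde A-A_0)A_0^tE=\Delta\bar A^tE$. For $t<L$, this is the block of $\Delta_r$ that multiplies $r_{t+1}$. For later times, (3) gives

$$\Delta\bar A^{L+t}E=\Big[\,f(t),\ \ h(t)-\sum_{t'<t}f(t-1-t')\chi(t')\Big].\tag{5}$$

Finally, $f(t+P)=f(t)/2$. Hence, for $|z|>\varrho$,

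$$F(z):=\Delta_\xi(z-\Omega)^{-1}\mathbf 1/P=\sum_{t\ge0}f(t)z^{-t-1}=\frac{1}{z^P-1/2}\sum_{t<P}f(t)z^{P-1-t}.\tag{6}$$

## 6 COMPUTATIONAL LOWER BOUND

The reduction rests on two propositions, proved in Appendices C and D. Both hold for all sufficiently large $n$.

**Proposition 2.** *If the formula is satisfiable, there is a real matrix $A_\star$ with $\|A_\star\|\le3$, $\rho(A_\star)<1-\eta/100$ and $\mathrm{KL}(A_0,A_\star)\le2^{-n}$.*

**Proposition 3.** *If the formula is unsatisfiable, every $\tilde A$ with $\mathrm{KL}(A_0,\tilde A)\le K$ satisfies $\rho(\tilde A)>1+\eta/10$.*

*Proof Sketch of Proposition 3.* The amplifier makes the cells and the delay line very large. A perturbation of moderate cost can therefore affect them only by passing through the amplifier, that is, by feedback into $u$. We split this feedback by its delay. The part with delay below $(1-\theta)P$ is charged by (1). Dividing the budget $K$ among the cell frequencies shows that this part is small on most blocks.

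The remaining part may be exponentially large, but it lives in a time window of length $\theta P$. After the common delay is removed, its transfer function is close to a polynomial with far fewer roots than there are blocks. It is therefore nearly constant on most blocks. On a block with both properties all cells see the same gain, and Lemma 1 produces an unstable eigenvalue. ∎

The main theorem and its corollary are proved in Appendix E.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and an integer polynomial $T(d)\ge d^3$. Suppose that an efficient learner has the following guarantee for all large $d$. Whenever*

$$\|A\|\le3\quad\text{and}\quad\rho(A)\le1-\frac{d^{-\gamma}}T,\tag{7}$$

*it returns, with probability at least $1/2$, a stable $\tilde A$ with $\mathrm{KL}(A,\tilde A)\le d^{1-\gamma}$. Then $\mathrm{NP}=\mathrm{RP}$.*

By Theorem 1, least squares reaches error $O(d)$ from $O(d)$ trajectories. An efficient learner with stable output cannot guarantee much less from any polynomial number of them.

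**Corollary 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner achieves either of the following with probability at least $2/3$ for all large $d$ and all $A$ satisfying (7).*

*(a) It returns a stable $\tilde A$ with $\mathrm{TV}(\mathbb P_A,\mathbb P_{\tilde A})\le1-d^{-1/5}$, where $\gamma<1/5$.*

*(b) Given $N\ge d^2$ trajectories, it returns a stable $\tilde A$ with $\mathcal L(\tilde A)\le\mathcal L(A)+d^{1-\gamma}/5$.*

## 7 LIMITATIONS AND DISCUSSION

We have shown that requiring a stable output turns a linear regression problem into an NP-hard one, without changing its sample complexity bound. The obstacle appears when the relaxation time $1/(1-\rho(A))$ exceeds the trajectory length by a small power of the dimension.

The hard systems have bounded norm but exponentially large transients. This does not affect Theorem 1, but it is essential to our proof. We do not know whether an efficient stable learner can attain a polynomial rate when $\sup_t\|A^t\|$ is polynomially bounded.

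Theorem 2 concerns prediction error and models of the true dimension. It does not cover parameter error or models with additional latent states. It also shows no gap for $N\lesssim d$, and in particular for a single trajectory, since $d^2/N$ then exceeds our lower bound. Whether some error $\mathrm{poly}(d)$, independent of $T$, is efficiently attainable with a stable model remains open.

---

## A Upper Bounds–Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Let $\Gamma=\Gamma_A$, $V=\sum x_tx_t^\top$ and $G=\sum w_tx_t^\top$, where the sums run over all trajectories and all $t<T$.

For a unit vector $v$, one trajectory contributes to $v^\top\Gamma^{-1/2}V\Gamma^{-1/2}v$ a positive semidefinite Gaussian quadratic form of mean one. This is a convex combination of chi-squared variables with one degree of freedom, so its subexponential norm is $O(1)$. Bernstein's inequality and a union bound over a $1/4$-net of size $9^d$ give $V\succeq N\Gamma/2$ with probability $0.95$ when $N\ge Cd$.

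The terms of $G$ are orthogonal in $L^2$, so $\mathbb E\|G\Gamma^{-1/2}\|_F^2=Nd^2$. By Markov's inequality, $\|G\Gamma^{-1/2}\|_F^2\le20Nd^2$ with probability $0.95$.

On both events, with $X=\|(B-A)\Gamma^{1/2}\|_F$,

$$2N\big(\mathcal L(B)-\mathcal L(A)\big)=\|(B-A)V^{1/2}\|_F^2-2\langle B-A,G\rangle\ge\frac{NX^2}2-2Xd\sqrt{20N}\ge\frac{NX^2}4-80d^2.$$

Since $\mathrm{KL}(A,B)=X^2/2$, the claim follows. ∎

*Proof of Proposition 1.* For large $C$ the hypothesis forces $T\ge8d$. Let $\tau=\lfloor T/2\rfloor$. In a Schur form of $A$, the strictly triangular part has norm at most $4$, and any product containing it $d$ times vanishes. Hence $\|A^\tau\|\le(4\tau)^d\rho(A)^{\tau-d}\le1/2$ for large $C$. By Cauchy–Schwarz and (1),

$$\sum_{t\ge0}\|(B-A)A^t\|\le2\sum_{t<\tau}\|(B-A)A^t\|\le2\sqrt{\frac{2\tau\,\mathrm{KL}(A,B)}{T-\tau}}<1.$$

Thus $\|(B-A)(z-A)^{-1}\|<1$ for $|z|\ge1$, and $z-B=(I-(B-A)(z-A)^{-1})(z-A)$ is invertible there. ∎

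## B Robust Instability of a Cell–Proof of Lemma 1

We first find a $k$ for which the coefficients in (2) satisfy

$$\tfrac1{10}\le|\alpha|\le5,\qquad\tfrac1{10}\le|v_0-\alpha|\le5.\tag{8}$$

The upper bounds hold for every $k$. If $|v_0|\le1/2$, take a coordinate form with $|v_k|=1$.

Otherwise, suppose that every $\ell_k(v/v_0)$ is within $1/5$ of $\{0,1\}$. Round $v/v_0$ to $\hat v\in\{0,1\}^n$. Each $\ell_k(\hat v)$ is then an integer within $4/5$ of $\{0,1\}$, so $\hat v$ is satisfying, a contradiction. Hence some $\ell_k(v/v_0)=\alpha/v_0$ is at distance more than $1/5$ from both $0$ and $1$. This gives (8).

Under (8), the number $-(v_0-\alpha)/\alpha$ has a cube root $\lambda$ with $\arg\lambda\in[\pi/6,5\pi/6]$ and $1/4\le|\lambda|\le4$. Define $s$ by $s+\frac1{20}=\mathrm i(\lambda+1)/(\lambda-1)$. Then $g_+(s)/g_-(s)=\lambda^3$, so $s$ is a root of (2). Moreover,

$$\operatorname{Re}s+\frac1{20}=\frac{2\operatorname{Im}\lambda}{|\lambda-1|^2}\ge\frac{|\lambda|}{(1+|\lambda|)^2}\ge\frac4{25},\qquad\Big|s+\frac1{20}\Big|\le\frac1{\sin(\pi/12)}<4.$$

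The second bound uses $|\lambda-1|\ge(1+|\lambda|)\sin(\frac12\arg\lambda)$. Thus $s\in U$.

Suppose that no $\varepsilon_0$ works. The matrix $R_k$ depends only on $(\beta^{(k)},v_0,\alpha)$, which ranges over a compact set when $|v_0|\le1$ and (8) holds. We would then obtain a sequence of holomorphic determinants, without zeros in $U$, converging uniformly on $U$ to a polynomial (2) that satisfies (8). This polynomial is nonzero and has a root in $U$, contradicting Hurwitz's theorem. ∎

## C A Hidden Stabilizing Loop–Proof of Proposition 2

**The loop.** Let $\mathsf T_{J/2}$ be the Chebyshev polynomial of degree $J/2$. We use the square of a Dolph–Chebyshev window,

$$\psi(t)=\mathsf T_{J/2}\big(1+\cos(2\pi t/P+\pi\theta_0)-\cos(\pi\theta_0)\big)^2.$$

This is a nonnegative trigonometric polynomial of degree $J$ in $2\pi t/P$. For $0\le t\le(1-\theta_0)P$ the argument of $\mathsf T_{J/2}$ lies in $[-1,1]$, so $\psi(t)\le1$. At the integer nearest to $(1-\theta_0/2)P$ the argument is at least $1+\theta_0^2$. There $\psi(t)\ge\frac14(1+\theta_0)^J\ge e^{n^2/2}$, since $J\theta_0=n^2$.

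Put $f_\star(t)=\varrho^t\psi(t)/\sum_{t'<P}\varrho^{t'}\psi(t')$. Then

$$f_\star\ge0,\qquad\sum_{t<P}f_\star(t)=1,\qquad f_\star(t)\le2e^{-n^2/2}\ \text{ for }0\le t\le(1-\theta_0)P.\tag{9}$$

By Fourier inversion, $f_\star(t)=\kappa^\top\Omega^t\mathbf 1/P$, where $\kappa_l=\sum_{t<P}\varrho^{-t}f_\star(t)e^{-2\pi \mathrm ilt/P}$. We have $|\kappa_l|\le2$ and $\kappa_{-l}=\overline{\kappa_l}$.

Let $v$ be a satisfying assignment. Let $\Delta$ have the single nonzero column block $\Delta_\xi=E\binom0v\kappa^\top$, and set $A_\star=A_0+\Delta D^{-1}$. This matrix is real in the same basis as $A_0$. It is similar to $\bar A+\Delta$, and $\|A_\star\|\le\|A_0\|+2^{-L}\mathrm{poly}(n)\le3$.

**Indistinguishability.** We have $(A_\star-A_0)A_0^t=\Delta\bar A^tD^{-1}$. For $t\le P$, both $\|\bar A^t\|$ and $\|\chi(t)\|$ are at most $\mathrm{poly}(n)$, because $\bar A$ is block triangular and $\|(I+\eta M_j)^t\|=O(1)$.

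Let $t<T$. The columns of $\Delta\bar A^tD^{-1}$ indexed by $(p,\xi)$ have norm at most $2^{-L}\mathrm{poly}(n)$. The columns indexed by $r_k$ equal $2^{1-k}\Delta\bar A^{t+k-1}E$. By (5) with $h=0$, they involve $f_\star$ only at times below $T\le(1-\theta_0)P$. So (9) bounds them by $e^{-n^2/2}\mathrm{poly}(n)$. Now (1) gives $\mathrm{KL}(A_0,A_\star)\le2^{-n}$.

**Stability.** Suppose that $\bar A+\Delta$ has an eigenvector with eigenvalue $z$, where $|z|\ge1-\eta/100>\varrho$. Its components $\xi$ and $r$ are determined by $y$, and

$$u_0=0,\qquad u'=\Phi(z)\,y\,v,\qquad\Phi(z)=\sum_{t\ge0}f_\star(t)z^{-t-1-L}.$$

Let $\zeta_j$ be a closest cell frequency to $z$, and let $s=s_j(z)$. By conjugate symmetry we may assume $j>0$.

The mass of $f_\star$ on $[kP,(k+1)P)$ is $2^{-k}$, and $\max(1,|z|^{-1})^P=1+o(1)$. Also $|z^{-k}-\zeta_j^{-k}|\le k|z-\zeta_j|\max(1,|z|^{-1})^k$. Therefore

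$$\Phi(z)=O(1),\qquad|\Phi(z)-\Phi(\zeta_j)|=O(P|z-\zeta_j|)=O(|s|/n).$$

By (6), $\sigma_j\Phi(\zeta_j)=\sum_{t<P}f_\star(t)\zeta_j^{P-1-t-L}$. For $t>(1-\theta_0)P$, the phase of the last factor is $O(m\theta_0+mL/P)=o(1)$. Together with (9), this gives $\sigma_j\Phi(\zeta_j)=1+o(1)$.

By (4), the cells $l\ne j$ are also determined by $y$, and they contribute $o(1)\,y$ to $\sum_lc_l^\top p_l$. Thus $(p_j,y)$ is a nonzero null vector of

$$\begin{pmatrix}s-M_j&-b\,\sigma_j\Phi(z)\,a_j^\top v\\ c^\top&1+o(1)\end{pmatrix}.$$

By (2), and because $g_+-g_-$ is quadratic, the determinant of this matrix is $g_\pm(s)+o(1)(1+|s|)^3$ for one of the two signs.

On the other hand, $|1+\eta s|\ge1-\eta/100$, whereas $|1+\eta(-\frac1{20}\pm \mathrm i)|\le1-\eta/25$. So $s$ is at distance at least $3/100$ from the roots of $g_\pm$, and $|g_\pm(s)|$ is at least a positive constant times $(1+|s|)^3$. The determinant is therefore nonzero, a contradiction. ∎

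## D Instability of Every Nearby Model–Proof of Proposition 3

**Notation.** Throughout this appendix, $\tilde A=A_0+\Delta D^{-1}$ satisfies $\mathrm{KL}(A_0,\tilde A)\le K$, and $T_1=\lfloor(1-\theta)P\rfloor$. The functions $f,h,\chi,F$ are those of Section 5.3. All estimates are uniform in $\tilde A$. We write $U_j=\{\zeta_j(1+\eta s):s\in U\}$. Every point of $U_j$ has modulus greater than $1+\eta/10$, so it suffices to find an eigenvalue in some $U_j$.

**Roadmap.** Lemma 2 turns the KL budget into bounds on $\Delta$. Lemma 3 shows that the feedback charged by the budget is small at most cells. Lemma 4 shows that the remaining feedback is nearly constant on most blocks. We then reduce the eigenvalue equation to the $4\times4$ matrix of Lemma 1.

We use the following Remez inequality (Erdélyi, 1992). If a real trigonometric polynomial of degree at most $J$ has modulus at most $1$ outside a subset of $[0,2\pi)$ of measure at most $a\le\pi/2$, then its modulus is everywhere at most $e^{CJa}$, where $C$ is an absolute constant.

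### D.1 What the Budget Controls

**Lemma 2.** *The following bounds hold.*

*(a)* $\|\Delta_r\|=o(1/L)$.

*(b)* $\sum_{t<T_1}\|f(t)\|^2=O(K/(\theta P))$.

*(c)* $\sum_j\|\Delta_j\|_F^2=O(W/n^3)$.

*(d)* $\|\Delta\|\le e^{O(\Lambda)}$ *and* $\sup_{t\ge0}\|f(t)\|\le e^{O(\Lambda)}$.

*Proof.* By (1), $\sum_{t\le T-2}(T-1-t)\|\Delta\bar A^tE\|_F^2\le2K$. The terms with $t<L$ give $\|\Delta_r\|_F^2\le4K/T$. Since $K,L=o(d)$ and $T\ge d^3$, this proves (a).

We have $T-L-T_1\ge\theta P/2$, because $\theta_0=o(\theta)$ and $L=o(\theta P)$. Hence the squared norms of (5), summed over $t<T_1$, total at most $4K/(\theta P)$. The first column gives (b).

For (c), we first remove the convolution from (5). The transform of $\chi$ is

$$\sum_{t\ge0}\chi(t)z^{-t-1}=\sum_j\sigma_jc_j^\top(s_j-M_j)^{-1}b\,a_j^\top.$$

Its poles have modulus $1+O(\eta)$, so the series converges on $|z|=1+1/P$. On that circle every $|s_j|$ is at least $n$, and (4) bounds the transform by $O(\log n/n)$. Apply Parseval's identity on this circle to $f$ truncated at $T_1$, and use $(1+1/P)^P\le e$. The convolution in (5) then has squared $\ell^2$ norm $O(K/(\theta P))$ on $t<T_1$. Since $3P'\le T_1$,

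$$\sum_{t<3P'}\|h(t)\|_F^2=O\Big(\frac K{\theta P}\Big).\tag{10}$$

We next bound this sum from below. Let $X^2=\sum_j\|\Delta_j\|_F^2$. By the binomial theorem,

$$h(t)=\eta\sum_{k\ge0}\binom tk\eta^kh_k(t),\qquad h_k(t)=\sum_j\zeta_j^{t+1}\sigma_j\Delta_jM_j^kb\,a_j^\top.$$

Each $h_k$ has period $P'$, and the $\zeta_j$ are distinct. By Parseval's identity,

$$\sum_{t<P'}\|h_k(t)\|_F^2=P'\sum_j\sigma_j^2\|a_j\|^2\|\Delta_jM_j^kb\|^2.$$

This is at most $C^{k+1}PX^2$ for an absolute constant $C$. By controllability of $(M_j,b)$, its sum over $k=0,1,2$ is at least a positive constant times $PX^2$.

For $t<P'$, the $3\times3$ matrix with entries $\binom{t+lP'}k/P'^k$, for $0\le l,k\le2$, has bounded entries and determinant $1$. Its inverse is therefore bounded. Hence the terms $k\le2$ of $h$ have $\ell^2$ norm on $[0,3P')$ at least a positive constant times $\eta(\eta P)^2\sqrt P\,X$. By the triangle inequality, the terms $k\ge3$ have norm $O(\eta(\eta P)^3\sqrt P\,X)$. Since $\eta P=1/n$, they are negligible. Comparing with (10) gives $X^2=O(n^6K/\theta)=O(W/n^3)$, which is (c).

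For (d), take the real or imaginary part of a coordinate of $\varrho^{-t}f(t)$, viewed as a function of real $t$. It is a trigonometric polynomial of degree at most $J$ in $2\pi t/P$. By (b), its modulus is at most $1$ at the integers $0\le t<T_1$.

The set where its modulus exceeds $1$ is a union of at most $2J$ arcs. Each arc lies between two consecutive integers or inside $(T_1-1,P)$. Their total length is thus at most $2J+P-T_1+1\le2\theta P$. The Remez inequality bounds the polynomial by $e^{O(\theta J)}=e^{O(\Lambda)}$. The entries of $\Delta_\xi/P$ are the Fourier coefficients of $\varrho^{-t}f(t)$, so they obey the same bound. Since $d,P\le e^\Lambda$, this and (a), (c) prove (d). ∎

### D.2 Local Budgets

Let $F_0(z)=\sum_{t<T_1}f(t)z^{-t-1}$. For $1\le j\le m$, define

$$\delta_j=\sup_{z\in U_j}\|F_0(z)\|+\sum_l\frac{\|\Delta_l\|}{1+|l-j|}.$$

**Lemma 3.** *All but $o(W)$ indices $j$ satisfy $\delta_j\le1/n$.*

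*Proof.* For any vector sequence $\phi(t)$ supported on $0\le t<P$, grouping the times modulo $P'$ and applying Parseval's identity gives

$$\sum_{j=1}^m\Big\|\sum_t\phi(t)\zeta_j^{-t-1}\Big\|^2\le5P'\sum_t\|\phi(t)\|^2.\tag{11}$$

Expand $(1+\eta s)^{-t-1}=\sum_k\binom{t+k}k(-\eta s)^k$, and note that $\binom{t+k}k\le P^k$ for $t<P$. Then

$$\sup_{U_j}\|F_0\|\le\sum_{k\ge0}(5/n)^k\Big\|\sum_{t<T_1}P^{-k}\tbinom{t+k}kf(t)\zeta_j^{-t-1}\Big\|.$$

Minkowski's inequality, (11) and Lemma 2(b) give $\sum_j\sup_{U_j}\|F_0\|^2=O(K/\theta)=O(W/n^9)$.

By Young's convolution inequality and Lemma 2(c), the squares of the second term in $\delta_j$ sum to $O(W\log^2n/n^3)$. Hence the number of $j$ with $\delta_j>1/n$ is $O(W\log^2n/n)$. ∎

### D.3 The Remaining Feedback

Let $S$ be the amplifier block of $\bar A$, and let $\Pi$ consist of the amplifier rows of $D^{-1}$. Let $E_L^\top$ extract $r_L$ from $r$. Define

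$$Q(z)=E_L^\top(z-S-\Pi\Delta_r)^{-1}\Pi=E_L^\top(z-S)^{-1}\Pi\,\big(I-\Delta_r(z-S)^{-1}\Pi\big)^{-1}.$$

For $|z|\ge1-1/L$ we have $\|(z-S)^{-1}\|\le4L$. The nonzero blocks of $E_L^\top(z-S)^{-1}\Pi$ are $2^{1-k}z^{k-L-1}I$ for $1\le k\le L$. By Lemma 2(a), $Q$ is holomorphic and $\|Q(z)\|=O(1)$ on this region. Put

$$H(z)=Q(z)\sum_{T_1\le t<P}f(t)z^{P-1-t}\in\mathbb C^{1+n}.$$

By (6),

$$Q(z)F(z)=\frac{z^PQ(z)F_0(z)+H(z)}{z^P-1/2}.\tag{12}$$

**Lemma 4.** *For all but $o(W)$ blocks there is a vector $H_\star$ such that, for every cell $j$ of the block and every $z\in U_j$,*

$$\|H(z)-H_\star\|=O(1/n)\,(1+\|H_\star\|).$$

*Proof.* Substitute $z=e^{2\pi \mathrm i\omega/P'}$. On the disc $|\omega|\le4m$ we have $\big|\log|z|\big|=O(m/P)=o(1/L)$. So $H$ is holomorphic in $\omega$ there. The powers of $z$ in its definition have modulus at most $e^{O(\theta m)}$, and Lemma 2(d) gives $\|H\|\le e^{O(\Lambda)}$. By Cauchy's estimates, a Taylor polynomial $\hat H(\omega)$ of degree $O(\Lambda)$ is within $1/n$ of $H$ on $|\omega|\le2m$.

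Let $Z$ be the multiset of roots of those coordinates of $\hat H$ that are not identically zero. Then $|Z|=O(n\Lambda)=O(W/n^3)$. For block $q$, let

$$\mu_q=\sum_{\lambda\in Z}\min\Big(1,\frac{4n}{|4nq-\lambda|}\Big).$$

Each root contributes $O(\log W)$ to $\sum_q\mu_q$. Hence all but $O(W\log n/n^2)$ blocks have $\mu_q\le1/n$.

Take such a block. Its sets $U_j$ correspond to $|\omega-j|=O(1/n)$, so they lie in the disc $|\omega-4nq|\le4n$. On this disc, each nonzero coordinate of $\hat H$ satisfies

$$\frac{\hat H_l(\omega)}{\hat H_l(4nq)}=\prod_\lambda\Big(1+\frac{\omega-4nq}{4nq-\lambda}\Big)=1+O(1/n),$$

where the product runs over the roots of that coordinate. Take $H_\star=\hat H(4nq)$. ∎

### D.4 Proof of Proposition 3

**Choice of a cell.** By Lemmas 3 and 4, some block satisfies the conclusion of Lemma 4 and has $\delta_j\le1/n$ for all its cells. Write its vector as $H_\star=(H_0,H')$.

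One of $|1-2H_0|$ and $|1+\frac23H_0|$ is at least $\max(1,|H_0|)$. This follows from the identities

$$1=\tfrac14(1-2H_0)+\tfrac34\big(1+\tfrac23H_0\big),\qquad H_0=\tfrac38\Big(\big(1+\tfrac23H_0\big)-(1-2H_0)\Big).$$

We can therefore choose $\sigma\in\{\frac12,-\frac32\}$ such that

$$\mu:=\|(1-H_0/\sigma,\ H')\|_\infty\ge\max(1,\|H_\star\|_\infty).$$

Apply Lemma 1 to $(v_0,v)=(1-H_0/\sigma,H')/\mu$ to obtain a type $k$. Let $j$ be the cell of the block with type $k$ and $\sigma_j=\sigma$.

**Elimination.** Let $z=\zeta_j(1+\eta s)$ with $s\in U$. Consider the eigenvalue equations of $\bar A+D^{-1}\Delta$ at $z$, with the equation of each cell $l$ divided by $\eta\zeta_l$. Treat $y$ as an additional unknown, with the equation $y-u_0+\sum_lc_l^\top p_l=0$. This linear system is singular exactly when $z$ is an eigenvalue of $\tilde A$.

We first omit the rows of $D^{-1}\Delta$ that act on $(p,\xi)$, and eliminate every unknown except $(p_j,y)$. The equations of the eliminated unknowns give

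$$\xi=(z-\Omega)^{-1}\mathbf 1y/P,\qquad p_l=(s_l-M_l)^{-1}b\,\sigma_la_l^\top u'\quad(l\ne j),$$

$$u=Q(z)\Big(F(z)y+\Delta_jp_j+\sum_{l\ne j}\Delta_lp_l\Big).$$

By (4), the last sum equals $\Xi(z)u$ with $\|\Xi(z)\|=O(\delta_j/n)$. Hence

$$u=(I-Q\Xi)^{-1}\big(QFy+Q\Delta_jp_j\big).$$

On $U_j$ we have $z^P-\frac12=\sigma+O(1/n)$. We also have $\|H_\star\|\le\mu\sqrt{n+1}$. So (12), Lemma 4 and $\delta_j\le1/n$ give

$$u=\big(H_\star/\sigma+O(\mu/\sqrt n)\big)\,y+O(1/n)\,p_j,$$

where the error terms are holomorphic in $s$ and bounded in operator norm.

The two remaining equations are

$$(s-M_j)p_j-b\,\sigma a_j^\top u'=0,\qquad c^\top p_j+y-u_0+\sum_{l\ne j}c_l^\top p_l=0.$$

By (4), the last sum is a linear function of $u$ with norm $O(\log n/n)$. Substitute the expression for $u$, and divide the column of $y$ by $\mu$. The resulting Schur complement is

$$R_k(s;v_0,v)+Y(s),\qquad Y\text{ holomorphic on }U,\qquad\sup_U\|Y\|=O(\log n/\sqrt n).\tag{13}$$

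**The omitted rows.** By Lemma 2(d) and $1/\eta\le e^\Lambda$, the matrix of the linear system has norm $e^{O(\Lambda)}$. Restoring the omitted rows changes it by at most $2^{-L}e^{O(\Lambda)}$.

The eliminated block has an inverse of norm $e^{O(\Lambda)}$. To see this, repeat the elimination above with an arbitrary right-hand side. It uses a bounded number of products of blocks of the system with the following inverses:

- $(z-\Omega)^{-1}$, of norm $O(P)$;
- the block diagonal matrix $\big((s_l-M_l)^{-1}\big)_{l\ne j}$, of norm $O(1)$;
- $(z-S-\Pi\Delta_r)^{-1}$, of norm $O(L)$;
- $(I-Q\Xi)^{-1}$, of norm $O(1)$.

Since $L=n\Lambda$, the eliminated block stays invertible when the rows are restored. The Schur complement changes by a holomorphic term of norm $2^{-L}e^{O(\Lambda)}$, so (13) still holds.

For large $n$ we have $\sup_U\|Y\|\le\varepsilon_0$. By Lemma 1, the Schur complement is singular at some $s\in U$. Hence $\tilde A$ has an eigenvalue in $U_j$. ∎

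## E The Reduction–Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Given a formula, construct $A_0$, draw the required $N=\mathrm{poly}(n)$ trajectories from $\mathbb P_{A_0}$, and run the learner up to its time bound. Accept if it returns a matrix $\tilde A$ such that $\rho(\tilde A)<1+\eta/10$ and an estimate of $\mathrm{KL}(A_0,\tilde A)$ with additive error $1$ is at most $K-1$. Otherwise reject.

These steps take polynomial time. The entries of $A_0$ are computable to any polynomial number of bits, and numerical errors grow by at most $2^{\mathrm{poly}(n)}$ along a trajectory. Each observed coordinate has density at most $1$. Polynomial precision therefore suffices to simulate the rounded data within total variation distance $o(1)$, and to evaluate (1) within additive error $1$. The spectral condition is checked exactly. With $B=\tilde A/(1+\eta/10)$, it holds if and only if the rational linear system $X-BXB^\top=I$ has a unique solution and that solution is positive definite.

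If the formula is unsatisfiable, Proposition 3 shows that we never accept.

Suppose that it is satisfiable, and take $A_\star$ from Proposition 2. Since $P\le2T$ and $n=o(d^\gamma)$, this matrix satisfies (7). By Pinsker's inequality, the laws of $N$ trajectories under $A_0$ and $A_\star$ are at total variation distance at most $\sqrt{N2^{-n}}=o(1)$. With probability at least $1/2-o(1)$, the learner therefore returns a stable $\tilde A$ with $\mathrm{KL}(A_\star,\tilde A)\le d^{1-\gamma}$.

It remains to change the reference system. For a nonzero linear functional of $x_t$, with $t\ge1$, let $\lambda$ be the ratio of its variances under $A_0$ and $A_\star$. Data processing gives $\frac12(\lambda-1-\log\lambda)\le2^{-n}$, so $\lambda\le2$. Hence $\Gamma_{A_0}\preceq2\Gamma_{A_\star}$. By (1) and the triangle inequality,

$$\mathrm{KL}(A_0,\tilde A)\le4\,\mathrm{KL}(A_\star,\tilde A)+2\,\mathrm{KL}(A_0,A_\star)\le4d^{1-\gamma}+1\le K-2.$$

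So we accept with probability at least $1/2-o(1)$. This places an NP-complete problem in RP. ∎

*Proof of Corollary 1.* (a) Let $\lambda_l$ be the eigenvalues of the covariance of $\mathbb P_A$ relative to that of $\mathbb P_{\tilde A}$, and put $y_l=(\lambda_l-1)^2/(4\lambda_l)$. The Hellinger affinity of these centered Gaussian laws is $\prod_l(1+y_l)^{-1/4}$, and it is at least $1-\mathrm{TV}$. Since $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$,

$$\mathrm{KL}(A,\tilde A)\le2\sum_ly_l\le2\prod_l(1+y_l)\le\frac2{(1-\mathrm{TV})^4}\le2d^{4/5}.$$

For $\gamma<1/5$ and large $d$ this is at most $d^{1-\gamma}$, so Theorem 2 applies.

(b) By Theorem 1, with probability at least $2/3-0.1>1/2$ the output is stable and satisfies $\mathrm{KL}(A,\tilde A)\le\frac45d^{1-\gamma}+160\le d^{1-\gamma}$ for large $d$. Theorem 2 applies again. ∎
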